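# Full-Newton step interior-point algorithms with nearly square-root dependence on the handicap for every AET function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Illés, Rigó and Török proved that the short-step interior-point algorithm (IPA) based on an algebraic equivalent transformation (AET) solves $P_*(\kappa)$-linear complementarity problems (LCPs) in $O((1+\kappa)\sqrt n\log(n\mu^0/\epsilon))$ iterations, if the AET function satisfies three differential inequalities. We remove these inequalities and improve the bound, changing only the parameters of the algorithm. Let $\varphi$ be any continuously differentiable function with positive derivative around $1$. Given $\kappa$ and a starting point close enough to the central path, the algorithm stops after
$$O\left(\sqrt{n(1+\kappa)}\,\log^3(2+\kappa)\,\log\frac{2n\mu^0}{\epsilon}\right)$$
iterations, where the constant depends only on $\varphi$. For large $\kappa$ with $\log^3(2+\kappa)=o(n^{5/8})$, this also improves the recent bound of Ma, Végh and Vladu. An example shows that, among small update parameters, ours has the best possible order up to the factor $\log^3(2+\kappa)$. The analysis extends to $P_0$-matrices whose Newton systems are bounded along the central path.

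**Keywords.** Interior-point algorithm; $P_*(\kappa)$-linear complementarity problem; algebraic equivalent transformation; handicap.

## 1. Introduction

LCPs contain the optimality conditions of linear and convex quadratic programming, as well as many equilibrium models [1]. The general problem is NP-complete, so efficient algorithms require assumptions on the matrix. Kojima et al. [8] introduced the $P_*(\kappa)$-matrices and gave IPAs whose iteration bounds are linear in $1+\kappa$. These matrices, taken over all $\kappa\ge0$, are exactly the sufficient matrices [12]. The least admissible $\kappa$ is called the handicap. It can be exponentially large [7], and it can sometimes be reduced by rescaling [3].

Darvay [2] obtained new search directions by applying a function $\varphi$ to the centering equation before linearizing it. After several particular functions had been studied, Haddou et al. [4] treated a family of concave functions for monotone LCPs. Illés, Rigó and Török [5] defined a class of AET functions by three conditions, AET1–3. Under further restrictions on the constants in these conditions, their Theorem 3.1 gives $O((2+\kappa)\sqrt n\log((n+1)\mu^0/\epsilon))$ iterations. Lee and Yun [9] used this class in an infeasible IPA. Kernel function methods also have bounds linear in $\kappa$ [10].

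The closest work is that of Ma, Végh and Vladu [11], who first went below the linear dependence. They reduce the gap by a constant factor in
$$O\left(\min\{\sqrt n(1+\kappa),\ n^{9/8}\sqrt{1+\kappa}\}\right)$$
iterations. They analyse a modified Newton step in a weighted norm derived from results of Rump.

We show that the algorithm of [5] is itself much faster than its known analysis indicates. With one full AET step per update, and for every AET function, it needs $O(\sqrt{n(1+\kappa)}\log^3(2+\kappa))$ iterations per constant factor. This order never exceeds the first term in the bound of [11]. It is smaller than the second term when $\log^3(2+\kappa)=o(n^{5/8})$, in particular whenever $\kappa$ is polynomial in $n$. For larger $\kappa$ we claim no improvement on [11].

The classical analysis loses a factor $\sqrt{1+\kappa}$ twice: once in the step caused by the update of $\mu$, and again in correcting the quadratic error of that step. We avoid the second loss by writing several consecutive iterates as averages of solutions of ordinary Newton systems. Our tools are the basic estimate of [8], an elementary moment inequality and Kakutani's fixed point theorem [6].

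Section 2 describes the problem, the AET functions and the algorithm. Section 3 contains the complexity analysis, first in general and then for $P_*(\kappa)$-matrices. Section 4 shows how large the update parameter can be, and Section 5 concludes.

## 2. AET functions and interior-point algorithms for linear complementarity problems

Products, quotients, absolute values and inequalities of vectors are understood componentwise. The all-one vector is $e$, and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$.

### 2.1. Linear complementarity problems and $P_*(\kappa)$-matrices

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, we seek $x,s\ge0$ with $-Mx+s=q$ and $xs=0$. Put
$$\mathcal F^+=\{(x,s):\ -Mx+s=q,\ x>0,\ s>0\}.$$
A point of $\mathcal F^+$ with $xs=\mu e$ is a *$\mu$-center*, denoted by $(x(\mu),s(\mu))$.

**Definition 2.1** ([8]). The matrix $M$ is a *$P_0$-matrix* if its principal minors are nonnegative. It is a *$P_*(\kappa)$-matrix* if, for every $x\in\mathbb R^n$,
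$$\sum_i\big(x_i(Mx)_i\big)^-\le(1+4\kappa)\sum_i\big(x_i(Mx)_i\big)^+,$$
where $t^\pm=\max\{\pm t,0\}$.

We use the following results of [8].

**(F1)** Every $P_*(\kappa)$-matrix is a $P_0$-matrix. If $M$ is a $P_0$-matrix and $x,s>0$, then for every $a\in\mathbb R^n$ the system
$$-M\Delta x+\Delta s=0,\qquad s\Delta x+x\Delta s=a\tag{2.1}$$
has a unique solution.

**(F2)** If $M$ is a $P_*(\kappa)$-matrix and $\mathcal F^+\neq\emptyset$, then the $\mu$-center exists for every $\mu>0$.

Throughout, $M$ is a $P_0$-matrix. A point of $\mathcal F^+$ is then determined by its product $xs$. Indeed, $xs=x's'$ gives $(s+s')(x-x')+(x+x')(s-s')=0$, and (F1) applies.

### 2.2. Algebraic equivalent transformation technique

**Definition 2.2** ([2]). An *AET function* is a continuously differentiable function $\varphi:(\xi,\infty)\to\mathbb R$, where $0\le\xi<1$, with $\varphi'>0$.

Newton's method for the equation $\varphi(xs/\mu)=\varphi(e)$ leads to (2.1) with right-hand side
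$$a_\varphi=\mu\,\frac{\varphi(e)-\varphi(xs/\mu)}{\varphi'(xs/\mu)}.\tag{2.2}$$
Only one number associated with $\varphi$ enters our analysis.

**Definition 2.3.** A number $r\in(0,1-\xi)$ is a *radius* of $\varphi$ if
$$\left|\frac{\varphi(1)-\varphi(t)}{\varphi'(t)}-(1-t)\right|\le\frac{|1-t|}4\qquad\text{whenever }|t-1|\le r .$$

**Proposition 2.1.** *Every AET function has a radius $r$. If $\|xs/\mu-e\|_\infty\le r$, then*
$$a_\varphi=(e+\rho)(\mu e-xs)\quad\text{for some }\rho\in[-\tfrac14,\tfrac14]^n.\tag{2.3}$$

*Proof.* By the mean value theorem,
$$\frac{\varphi(1)-\varphi(t)}{\varphi'(t)}=(1-t)\frac{\varphi'(t')}{\varphi'(t)}$$
for some $t'$ between $1$ and $t$. The last quotient tends to $1$ as $t\to1$, so a radius exists. Formula (2.3) restates Definition 2.3. ∎

**Example 2.1.** Put $f(t)=(\varphi(1)-\varphi(t^2))/(t\varphi'(t^2))$. Condition AET2 of [5] requires
$$|1-t^2-tf(t)|\le c_2f(t)^2/4.\tag{2.4}$$
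For $\varphi(t)=\exp t$ this fails as $t\to\infty$. For $\varphi(t)=t+(t-1)|t-1|^{1/2}$ it fails in every neighbourhood of $1$, because the left side has order $|t-1|^{3/2}$. Both functions are covered here.

### 2.3. Coordinates at a center

Fix a $\mu$-center. We give a solution $(x,s)$ of $-Mx+s=q$ the coordinates
$$z=(u,v),\qquad u=\frac{x}{x(\mu)}-e,\qquad v=\frac{s}{s(\mu)}-e .$$
They range over the $n$-dimensional subspace
$$\mathcal L_\mu=\left\{\left(\frac{d}{x(\mu)},\frac{Md}{s(\mu)}\right):d\in\mathbb R^n\right\}.$$
For $z=(u,v)$ and $\hat z=(\hat u,\hat v)$ define
$$\ell(z)=u+v,\qquad Q(z,\hat z)=\tfrac12(u\hat v+\hat uv),\qquad |z|=|u|+|v|\in\mathbb R^n.$$
We write $\|z\|$ for the Euclidean norm of $|z|$. Then
$$xs/\mu=e+\ell(z)+Q(z,z),\tag{2.5}$$
$$|Q(z,\hat z)|\le\tfrac12|z||\hat z|,\qquad |Q(z,z)|\le\tfrac14|z|^2.\tag{2.6}$$

**Definition 2.4.** A number $K\ge12$ is a *Newton bound* on an interval $I\subset(0,\infty)$ if, for every $\mu\in I$, the $\mu$-center exists and
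$$\|z\|\le K\|\alpha u+\beta v\|\qquad\text{for all }z=(u,v)\in\mathcal L_\mu,\ \ \alpha,\beta\in[\tfrac12,\tfrac32]^n.\tag{2.7}$$

By (2.7), each map $z\mapsto\alpha u+\beta v$ is a bijection from $\mathcal L_\mu$ onto $\mathbb R^n$. In particular, this holds for $\ell$.

The next proposition is a form of the standard estimate of [8]. Theorem 1.1 of [11] gives the exact relation between the handicap and the norms of the inverse Newton matrices.

**Proposition 2.2.** *If $M$ is a $P_*(\kappa)$-matrix and $\mathcal F^+\neq\emptyset$, then $K=12\sqrt{1+\kappa}$ is a Newton bound on $(0,\infty)$.*

*Proof.* The centers exist by (F2). Let $g=\alpha u+\beta v$. Then $u_iv_i\le g_i^2/(4\alpha_i\beta_i)\le g_i^2$. Since $uv=d(Md)/\mu$ for some $d$, Definition 2.1 gives
$$\sum_i(u_iv_i)^-\le(1+4\kappa)\|g\|^2.$$
Moreover,
$$\tfrac14|z|_i^2\le(\alpha_i|u_i|+\beta_i|v_i|)^2=g_i^2+4\alpha_i\beta_i(u_iv_i)^-\le g_i^2+9(u_iv_i)^-.$$
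Summing over $i$ yields $\|z\|^2\le(40+144\kappa)\|g\|^2$. ∎

**Example 2.2.** A Newton bound can exist when the handicap is infinite. Take
$$M=\begin{pmatrix}0&0\\1&1\end{pmatrix},\qquad q=\begin{pmatrix}1\\0\end{pmatrix}.$$
This $P_0$-matrix is not sufficient, as $x=(-2,1)^T$ shows. All centers exist, with $x_1=\mu$ and $x_2(\mu+x_2)=\mu$. On $\mathcal L_\mu$ we have $v_1=0$, and $v_2$ is a convex combination of $u_1$ and $u_2$. Hence $|u_1|\le2|g_1|$ and $|u_2|,|v_2|\le6|g_1|+2|g_2|$, where $g=\alpha u+\beta v$. Thus $K=13$ is a Newton bound on $(0,\infty)$.

### 2.4. The interior-point algorithm

Let $r$ be a radius of $\varphi$, and let $K$ be a Newton bound on $[\epsilon/(2n),\mu^0]$, where $0<\epsilon<2n\mu^0$. Set
$$J=\lceil2\log_2K\rceil+8,\qquad \tau=\frac{r}{36000\,KJ^2},\qquad \theta=\frac{\tau}{2J\sqrt n}.\tag{2.8}$$
We have $J\ge16$, $2^{J/2}\ge16K$ and $2^{J/2}\ge10J$. Therefore
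$$2^J\ge160KJ.\tag{2.9}$$

The following iteration is Algorithm 2.1 of [5]. Only its parameters and the measure of the initial proximity differ.

> **Algorithm 2.1.**
>
> *Input:* $(x^0,s^0)\in\mathcal F^+$ and $\mu^0>0$ with $\|x^0s^0/\mu^0-e\|\le\tau$.
>
> Set $k:=0$. While $(x^k)^Ts^k>\epsilon$, repeat:
>
> 1. Solve (2.1) at $(x^k,s^k)$ with the right-hand side (2.2) for $\mu=\mu^k$.
> 2. Set $(x^{k+1},s^{k+1}):=(x^k+\Delta x,\ s^k+\Delta s)$.
> 3. Set $\mu^{k+1}:=(1-\theta)\mu^k$ and $k:=k+1$.

## 3. Complexity analysis

The first lemma concerns the moments of a function on a grid. For $m\ge2$, let
$$\Omega=\{(2i-1-m)/m:\ i=1,\dots,m\}^N\subset[-1,1]^N,$$
and let $\mathbb E$ denote the average over $c\in\Omega$. The coordinates $c_j$ are independent, with mean zero and variance
$$\sigma=\frac{m^2-1}{3m^2}\ge\frac14 .$$

**Lemma 3.1.** *Let $V>0$, $f:\Omega\to[0,V]$ and $h\ge4V/m$. Suppose that $p\in\mathbb R^N$ satisfies*
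$$\|p\|_\infty\le\frac{(\mathbb Ef)^2}{2VN}.$$
*Then there is a function $t:\Omega\to\mathbb R$ with $|t|\le f+h$ and $\mathbb E[c_jt(c)]=p_j$ for all $j$.*

*Proof.* The attainable moment vectors form a compact convex set with support function $a\mapsto\mathbb E[(f+h)|a^Tc|]$. It suffices to show that this function is at least $a^Tp$ when $\|a\|_\infty=1$.

Choose $j$ with $|a_j|=1$, and fix the other coordinates of $c$. The condition $|a^Tc|\le\lambda$ restricts $c_j$ to an interval of length $2\lambda$. So it holds on at most a fraction $\lambda+1/m$ of $\Omega$. With $\bar f=\mathbb Ef$, we obtain
$$\mathbb E[f|a^Tc|]=\int_0^\infty\mathbb E\big[f\,\mathbf 1_{\{|a^Tc|>\lambda\}}\big]\,d\lambda\ \ge\int_0^{\bar f/V}\Big(\bar f-V\lambda-\frac Vm\Big)d\lambda\ \ge\ \frac{\bar f^2}{2V}-\frac Vm .$$
Also, $\mathbb E|a^Tc|\ge|\mathbb E[c_j\,a^Tc]|=\sigma\ge1/4$. Hence
$$\mathbb E[(f+h)|a^Tc|]\ge\frac{\bar f^2}{2V}\ge N\|p\|_\infty\ge a^Tp.\qquad∎$$

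The next lemma is the main step. It solves a coupled quadratic system with data of order $1/K$, whereas a direct norm estimate requires data of order $1/K^2$.

**Lemma 3.2.** *Suppose that (2.7) holds on $\mathcal L=\mathcal L_\mu$. Let $\gamma>0$, and let $g_1,\dots,g_N\in\mathbb R^n$ satisfy $\|g_j\|\le\gamma$. Let $G_j:\mathcal L^N\to\mathbb R^n$ be continuous maps such that, componentwise,*
$$|G_j(z_1,\dots,z_N)|\le\Lambda\max_l|z_l|^2 .$$
*If $32\Lambda KN^2\gamma\le1$, then the system*
$$\ell(z_j)=g_j+G_j(z_1,\dots,z_N),\qquad j=1,\dots,N,$$
*has a solution in $\mathcal L^N$ with $\|z_j\|\le4KN\gamma$ for all $j$.*

*Proof.* Put $h=N\gamma/\sqrt n$ and $U=2KN\gamma$. Choose $m\ge\max\{2,2U/h\}$. A *control* assigns to each $c\in\Omega$ three vectors
$$\alpha(c),\beta(c)\in[\tfrac12,\tfrac32]^n,\qquad\zeta(c)\in[-h,h]^n.$$
The controls form a compact convex subset of a finite-dimensional space.

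Given a control, let $z(c)=(u(c),v(c))\in\mathcal L$ solve
$$\alpha(c)u(c)+\beta(c)v(c)=\sum_lc_lg_l+\zeta(c).\tag{3.1}$$
This solution is unique and depends continuously on the control. By (2.7), $\|z(c)\|\le U$. Define
$$z_j=\sigma^{-1}\mathbb E[c_jz(c)]\in\mathcal L,\qquad b=\mathbb E|z(c)|\in\mathbb R^n.$$
Since $|c_j|\le1$ and $\mathbb E|c_j|\le\sqrt\sigma$, we have
$$|z_j|\le b/\sigma,\qquad\|z_j\|\le U/\sqrt\sigma\le4KN\gamma.\tag{3.2}$$

Associate with this control the set $\Gamma$ of all controls $(\alpha',\beta',\zeta')$ such that
$$\mathbb E\big[c_j\big((e-\alpha'(c))u(c)+(e-\beta'(c))v(c)+\zeta'(c)\big)\big]=\sigma G_j(z_1,\dots,z_N)\tag{3.3}$$
for every $j$. The set $\Gamma$ is convex, and the correspondence has a closed graph.

We check that $\Gamma$ is nonempty. Fix a coordinate $i$. For each $c$ separately, the $i$th component of the vector multiplying $c_j$ in (3.3) can take any value of modulus at most $\frac12|z(c)|_i+h$. Apply Lemma 3.1 with $f(c)=\frac12|z(c)|_i$ and $V=U/2$. It shows that every moment vector with entries of modulus at most $b_i^2/(4UN)$ is attainable. By (3.2) and $16\Lambda UN\le1$, the required moments satisfy
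$$\sigma|G_j(z_1,\dots,z_N)|_i\le\frac{\Lambda b_i^2}{\sigma}\le4\Lambda b_i^2\le\frac{b_i^2}{4UN}.$$
Different coordinates use different components of the control, so $\Gamma\ne\emptyset$.

Kakutani's theorem [6] now gives a control that belongs to its own set $\Gamma$. For this control, rewrite (3.1) as
$$\ell(z(c))=\sum_lc_lg_l+(e-\alpha(c))u(c)+(e-\beta(c))v(c)+\zeta(c).$$
Multiply by $c_j/\sigma$ and average. By (3.3), the result is $\ell(z_j)=g_j+G_j(z_1,\dots,z_N)$. The norm bound is (3.2). ∎

We now apply this lemma to the iterates. Fix any sequence of vectors $\rho^k\in[-\frac14,\frac14]^n$, and let $\mu^k=(1-\theta)^k\mu^0$. A *run* is a sequence of points, begun at some time, in which the point at time $k$ is followed by the full step (2.1) with
$$a=(e+\rho^k)(\mu^ke-xs).$$
A run is *well defined* as long as its points lie in $\mathcal F^+$. All runs below use the same vectors $\rho^k$.

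**Lemma 3.3.** *Use the coordinates at the $\mu^{k_0}$-center, and write $\nu_j=\mu^{k_0+j}/\mu^{k_0}$ and $\rho_j=\rho^{k_0+j}$. A step from $z$ to $z^+$ at time $k_0+j$ is described by*
$$\ell(z^+)=-\rho_j\ell(z)+(\nu_j-1)(e+\rho_j)+(e-\rho_j)Q(z,z)-2Q(z,z^+).\tag{3.4}$$

*Proof.* Divide the second equation of (2.1) by $\mu^{k_0}$ and use (2.5). This gives
$$\ell(z^+-z)+2Q(z,z^+-z)=(e+\rho_j)\big((\nu_j-1)e-\ell(z)-Q(z,z)\big),$$
which rearranges to (3.4). ∎

The following lemma covers $2J$ consecutive steps. It also shows that, by the end of this period, a run is very close to another run restarted on the central path. This allows us to repeat the argument.

**Lemma 3.4.** *Suppose that (2.7) holds at $\mu^{k_0}$, and use the coordinates at this center. Let $(x,s)\in\mathcal F^+$ and $\omega\in\mathbb R^n$ satisfy*
$$\|xs/\mu^{k_0}-e\|\le\tau,\qquad\|\omega\|\le\tau.$$
*Then the following three runs are well defined:*

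- *$A_0,\dots,A_J$, begun at time $k_0$ from $(x,s)$;*
- *$Z_0,\dots,Z_J$, begun at time $k_0+J$ from the point with $\ell(Z_0)=\ell(A_J)+\omega$;*
- *$C_0,\dots,C_J$, begun at time $k_0+J$ from the $\mu^{k_0+J}$-center, which exists.*

*A point of any of these runs at time $k$ satisfies $\|xs/\mu^k-e\|\le r$. Moreover, in the coordinates at the $\mu^{k_0+J}$-center,*
$$\|\ell(Z_J-C_J)\|\le\tau.\tag{3.5}$$

*Proof.* Put $w=xs/\mu^{k_0}$. We treat $A_j,Z_j,C_j$ and auxiliary vectors $Y_j$, for $0\le j\le J$, as unknown elements of $\mathcal L_{\mu^{k_0}}$. Their number is $N=4(J+1)\le5J$.

*The system.* Impose the initial equations
$$\begin{aligned}
\ell(A_0)&=w-e-Q(A_0,A_0),&\qquad \ell(Z_0)&=\ell(A_J)+\omega,\\
\ell(C_0)&=(\nu_J-1)e-Q(C_0,C_0),&\qquad \ell(Y_0)&=\ell(Z_0)-\ell(C_0).
\end{aligned}\tag{3.6}$$
For $0\le j<J$, impose (3.4) with index $j$ on $(A_j,A_{j+1})$. Impose it with index $J+j$ on $(Z_j,Z_{j+1})$ and on $(C_j,C_{j+1})$. Finally, with $\rho=\rho_{J+j}$, impose
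$$\ell(Y_{j+1})=-2\rho\,\ell(Y_j)+2(e-\rho)Q(Z_j+C_j,Y_j)-4Q(Y_j,Z_{j+1})-2Q(C_j,Y_{j+1}).\tag{3.7}$$
Equation (3.7) arises by subtracting the equations for $Z$ and $C$ and writing $Y_j$ for $2^j(Z_j-C_j)$.

*Reduction to Lemma 3.2.* Order the unknowns as $A_0,\dots,A_J,Z_0,\dots,Z_J,C_0,\dots,C_J,Y_0,\dots,Y_J$. Each term $\ell(\cdot)$ on a right-hand side involves an earlier unknown. Successive substitution therefore gives an equivalent system $\ell(z_l)=g_l+G_l$, where $g_l$ is constant and $G_l$ is a combination of $Q$-terms.

We bound $\|g_l\|$ and a constant $\Lambda_l$ with $|G_l|\le\Lambda_l\max_{l'}|z_{l'}|^2$. For $j\le2J$ we have
$$\|(\nu_j-1)e\|\le2J\theta\sqrt n=\tau.$$
By (2.6), one application of (3.4) changes a pair of bounds $(\|g\|,\Lambda)$ into at most
$$\left(\tfrac14\|g\|+\tfrac54\tau,\ \ \tfrac14\Lambda+\tfrac{21}{16}\right).$$
One application of (3.7) changes it into at most
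$$\left(\tfrac12\|g\|,\ \ \tfrac12\Lambda+\tfrac{11}2\right).$$
Starting from (3.6), induction gives the following bounds.

| Unknowns | Bound on $\Vert g_l\Vert$ | Bound on $\Lambda_l$ |
|---|---|---|
| $A_0,\ C_0$ | $\tau$ | $1/4$ |
| all $A_j,\ C_j$ | $5\tau/3$ | $7/4$ |
| all $Z_j$ | $8\tau/3$ | $7/4$ |
| all $Y_j$ | $11\tau/3$ | $11$ |

We may thus take $\gamma=4\tau$ and $\Lambda=11$. By (2.8),
$$32\Lambda KN^2\gamma\le35200KJ^2\tau<1.$$
Lemma 3.2 gives a solution in which every unknown has norm at most
$$\eta:=80KJ\tau=\frac r{450J}.\tag{3.8}$$

*Identification of the solution.* Since $\eta<1/2$, the vectors $A_j,Z_j,C_j$ represent points of $\mathcal F^+$. By (2.5) and (3.6), the point $A_0$ has product $\mu^{k_0}w$, so it is the given point $(x,s)$. Similarly, $C_0$ is the $\mu^{k_0+J}$-center. By (F1) and Lemma 3.3, the three sequences are exactly the three runs in the statement.

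Since $\ell$ is injective, $Y_0=Z_0-C_0$. Write $C_j=(\hat u,\hat v)$. Then
$$\ell(z)+2Q(C_j,z)=(e+\hat v)u+(e+\hat u)v,$$
and this map is injective by (2.7). Hence (3.7) determines $Y_{j+1}$ uniquely. Induction gives $Y_j=2^j(Z_j-C_j)$ for all $j$.

*The estimates.* For a point $z$ of one of the runs at time $k=k_0+j$, formula (2.5) gives
$$\left\|\frac{xs}{\mu^k}-e\right\|=\frac{\|\ell(z)+Q(z,z)+(1-\nu_j)e\|}{\nu_j}\le\frac{\eta+\eta^2+\tau}{1-\tau}\le2\eta\le r .$$
By (2.9) and (3.8),
$$\|Z_J-C_J\|=2^{-J}\|Y_J\|\le2^{-J}\cdot80KJ\tau\le\tau/2.$$
Passing to the coordinates at $C_0$ divides each component of a difference of points by a number that is at least $1/2$. This proves (3.5). ∎

Next we show that a run never leaves the region in which (2.3) is valid.

**Lemma 3.5.** *Let $K$ be a Newton bound on $I=[\mu_-,\mu^0]$. Consider a run begun at time $0$ from $(x^0,s^0)\in\mathcal F^+$, where $\|x^0s^0/\mu^0-e\|\le\tau$. For $k=0$, and for every $k\ge1$ with $\mu^{k-1}\in I$, we have*
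$$(x^k,s^k)\in\mathcal F^+,\qquad\|x^ks^k/\mu^k-e\|\le r.$$

*Proof.* Let $R^0$ be the given run. For $i\ge1$, let $R^i$ be the run begun at time $iJ$ from the $\mu^{iJ}$-center. Consider the following assertion.

$(S_i)$ The runs $R^0$ and $R^i$ are well defined up to time $(i+1)J$, and $R^0$ satisfies the claimed estimate up to that time. Their difference $d$ at time $(i+1)J$ satisfies $\|\ell(d)\|\le\tau$ in the coordinates at the $\mu^{iJ}$-center.

Lemma 3.4 with $k_0=0$ and $\omega=0$ proves $(S_0)$, for which $d=0$.

Suppose that $(S_i)$ holds and $\mu^{iJ}\in I$. Apply Lemma 3.4 with $k_0=iJ$, the starting point of $R^i$, and $\omega=\ell(d)$. Then $A$ is the run $R^i$. Since $\ell$ is injective, $Z$ is the continuation of $R^0$. The run $C$ is $R^{i+1}$. Thus $(S_{i+1})$ holds, and induction covers all the stated indices. ∎

**Theorem 3.1.** *Let $M$ be a $P_0$-matrix, and let $\varphi$ be any AET function with radius $r$. Let $0<\epsilon<2n\mu^0$, and let $K$ be a Newton bound on $[\epsilon/(2n),\mu^0]$. Choose the parameters by (2.8). If $(x^0,s^0)\in\mathcal F^+$ and $\|x^0s^0/\mu^0-e\|\le\tau$, then Algorithm 2.1 is well defined. It returns $(x,s)\in\mathcal F^+$ with $x^Ts\le\epsilon$ after at most*
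$$\left\lceil\frac{72000}{r}\,KJ^3\sqrt n\,\log\frac{2n\mu^0}\epsilon\right\rceil$$
*iterations.*

*Proof.* Let $\bar k$ be the first index with $\mu^{\bar k}\le\epsilon/(2n)$. Suppose that $k\le\bar k$ and that the first $k$ steps of the algorithm form a run for some vectors $\rho^0,\dots,\rho^{k-1}$. This is vacuous for $k=0$.

Extend these vectors by zeros. Lemma 3.5 shows that $(x^k,s^k)\in\mathcal F^+$ and $\|x^ks^k/\mu^k-e\|\le r$. By Proposition 2.1, the next AET step is defined and has the form (2.3) for some $\rho^k$. Hence the supposition holds for $k+1$ as well.

Unless the algorithm has stopped earlier, at index $\bar k$ we have
$$x^Ts\le\mu^{\bar k}(n+r\sqrt n)\le2n\mu^{\bar k}\le\epsilon.$$
Finally, $\bar k\le\lceil\theta^{-1}\log(2n\mu^0/\epsilon)\rceil$, and (2.8) gives the stated bound. ∎

**Remark 3.1.** The proof uses $\varphi$ only through (2.3). The theorem therefore holds for any rule whose right-hand side differs from $\mu e-xs$ by a componentwise relative error of at most $1/4$. The errors may depend on the previous iterates.

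### 3.1. Special case: $P_*(\kappa)$-matrices

Theorem 3.1 and Proposition 2.2 give the announced improvement of [5, Theorem 3.1].

**Corollary 3.1.** *Let $M$ be a $P_*(\kappa)$-matrix, let $\varphi$ be any AET function, and let $0<\epsilon<2n\mu^0$. Use (2.8) with $K=12\sqrt{1+\kappa}$. From any $(x^0,s^0)\in\mathcal F^+$ with $\|x^0s^0/\mu^0-e\|\le\tau$, Algorithm 2.1 stops after*
$$O\left(\frac1r\sqrt{n(1+\kappa)}\,\log^3(2+\kappa)\,\log\frac{2n\mu^0}\epsilon\right)$$
*iterations, rounded up to an integer. The implied constant is absolute.*

**Remark 3.2.** For large $\kappa$, our starting condition is weaker than that of [5]. There one assumes $c_2>1/2$ and
$$\delta=\tfrac12\left\|f\big(\sqrt{xs/\mu}\big)\right\|\le\frac1{2c_2(2+\kappa)},$$
with $f$ as in Example 2.1. For each component $t$ of $\sqrt{xs/\mu}$, inequality (2.4) then gives $|1-t^2|\le(t+\frac18)|f(t)|$, and $|f(t)|\le1$. Hence $t\le2$ and
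$$\|xs/\mu-e\|\le6\delta\le\frac6{2+\kappa}.$$
This is less than $\tau$ once $\kappa$ exceeds a constant depending on $r$.

**Corollary 3.2.** *Corollary 3.1 holds with $r=1/8$ for each of the functions*
$$t,\quad\sqrt t,\quad t-\sqrt t,\quad t^2-t+\sqrt t,\quad t^2+\sqrt t,\quad\frac{\sqrt t}{2(1+\sqrt t)},\quad\log t,\quad\log(1+t),\quad\exp t.$$

*Proof.* Direct differentiation shows that each function satisfies $\varphi'>0$ and $|\varphi''|\le\frac74\varphi'$ on $[\frac78,\frac98]$. For example, $\varphi(t)=t^2-t+\sqrt t$ has $0<\varphi''<2$ and $\varphi'>5/4$ there. The quotient $\varphi'(t')/\varphi'(t)$ in the proof of Proposition 2.1 thus lies between $\exp(-7/32)>3/4$ and $\exp(7/32)<5/4$. ∎

## 4. How large can the update parameter be?

The factor $\sqrt{n(1+\kappa)}$ in our choice of $\theta$ is necessary, whichever AET function is used.

**Proposition 4.1.** *Let $n\ge2$, $\kappa\ge0$ and $0<\epsilon<n$. There is a $P_*(\kappa)$-LCP with an exactly centered starting point that has the following property. For every AET function with radius $r$ and every $\theta$ satisfying*
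$$\frac3{\sqrt{(1+4\kappa)(n-1)}}\le\theta\le\frac r2,$$
*the second step of Algorithm 2.1 leaves the feasible region.*

*Proof.* Put $\lambda=2\sqrt{(1+4\kappa)/(n-1)}$, and define $M$ by
$$(Mx)_j=x_j\quad(j<n),\qquad(Mx)_n=x_n+\lambda\sum_{j<n}x_j .$$
Only the last product $x_n(Mx)_n$ can be negative, and
$$x_n(Mx)_n\ge-\frac{\lambda^2}4\Big(\sum_{j<n}x_j\Big)^2\ge-(1+4\kappa)\sum_{j<n}x_j^2.$$
So $M$ is a $P_*(\kappa)$-matrix.

Take $q=e-Me$, $x^0=s^0=e$ and $\mu^0=1$. The first step is zero. At the second step, $\mu=1-\theta$ and $\|xs/\mu-e\|_\infty=\theta/(1-\theta)\le r$. By Proposition 2.1, $a_\varphi=-be$ with $b\ge3\theta/4$. Solving (2.1) gives $\Delta x_j=-b/2$ for $j<n$, and
$$\Delta s_n=-\frac b2\left(1+\sqrt{(1+4\kappa)(n-1)}\right)<-1.$$
Hence $s_n+\Delta s_n<0$. ∎

## 5. Conclusions

The short-step algorithm of [5] works for every AET function, without conditions AET1–3. For $P_*(\kappa)$-LCPs it admits an update parameter of order
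$$\frac1{\sqrt{n(1+\kappa)}\,\log^3(2+\kappa)}.$$
Among update parameters not exceeding $r/2$, Proposition 4.1 shows that only the logarithmic factor can be improved. The same analysis applies to $P_0$-matrices in terms of a Newton bound along the central path.

The result is asymptotic. Our constants are large and have not been optimized, so the parameter of [5] is numerically larger for moderate $\kappa$. We report no computational experiments. The logarithmic factor comes from treating $J=O(\log(2+\kappa))$ iterates at once, and we do not know whether it is needed for this algorithm. It would also be interesting to apply Lemma 3.2 to predictor-corrector AET methods.

## References

[1] R.W. Cottle, J.-S. Pang, and R.E. Stone. *The Linear Complementarity Problem.* Academic Press, Boston, 1992.

[2] Zs. Darvay. New interior point algorithms in linear programming. *Adv. Model. Optim.*, 5(1), (2003), 51–92.

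[3] M. E.-Nagy and L.A. Végh. Handicap reduction for linear complementarity problems. arXiv:2605.10701, (2026).

[4] M. Haddou, T. Migot, and J. Omer. A generalized direction in interior point method for monotone linear complementarity problems. *Optim. Lett.*, 13(1), (2019), 35–53.

[5] T. Illés, P.R. Rigó, and R. Török. Unified approach of primal-dual interior-point algorithms for a new class of AET functions. *Corvinus Economics Working Papers*, 02/2022.

[6] S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Math. J.*, 8, (1941), 457–459.

[7] E. de Klerk and M. E.-Nagy. On the complexity of computing the handicap of a sufficient matrix. *Math. Program.*, 129, (2011), 383–402.

[8] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems.* Lecture Notes in Computer Science 538, Springer, Berlin, 1991.

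[9] J. Lee and S. Yun. Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations. arXiv:2612.43763.

[10] G. Lešaja and C. Roos. Unified analysis of kernel-based interior-point methods for $P_*(\kappa)$-linear complementarity problems. *SIAM J. Optim.*, 20(6), (2010), 3014–3039.

[11] H. Ma, L.A. Végh, and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, (2026).

[12] H. Väliaho. $P_*$-matrices are just sufficient. *Linear Algebra Appl.*, 239, (1996), 103–108.
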